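\documentclass[11pt,leqno]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eig}{\mathrm{eig}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}

\title{The Limiting Worst-Case Error of ANOVA Tensor Completion\\ from Random Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
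We study the completion of $d$-way tensors of size $n\times\cdots\times n$ that are close to the space $V_s$ of ANOVA terms of order at most $s$, with $n$ fixed and $d\to\infty$.
When each entry is observed with a fixed probability $p<1$ and $\dim(V_s)/n^d$ tends to $\rho\in(0,p)$, we find the exact limit of the minimal global worst-case error.
It is finite in this whole range, so stable completion is possible up to the threshold set by counting dimensions.
The limit undergoes a phase transition: it either equals the error for a uniformly random model space, or it is strictly larger because of rare entries with too few observed neighbors.
We also treat the case $\dim(V_s)/n^d\to0$.
As a consequence, for every order $s\ge1$, a random set of at least $(1+\delta)\dim(V_s)$ entries is, with high probability, as good as the best set of the same size up to a factor depending only on $\delta>0$.
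\end{abstract}

\section{Introduction}

This article determines how accurately a tensor $X\in\bR^\Omega$, $\Omega=[1:n]^d$, can be completed from randomly located entries in the model of \citet{FS}.
There, $X$ lies within Euclidean distance $\eps$ of the space $V_s$ spanned by the ANOVA terms of order at most $s$, that is, by the functions of at most $s$ of the $d$ indices.
The data are the entries indexed by a set $\cO\subseteq\Omega$, corrupted by an error of norm at most $\eta$.
Foucart and Shao construct worst-case optimal completion maps and compute them with the fast Fourier transform.
Both the optimal error and the conditioning of their linear systems are governed by the number
\begin{equation}\label{c}
c=c(\cO):=\min_{v\in V_s,\ \|v\|=1}\ \sum_{x\in\cO}v(x)^2 .
\end{equation}
They prove that $c>0$ when $\cO$ contains a Hamming ball of radius $s$, and otherwise evaluate $c$ numerically.
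Their experiments use sets of a different kind.
In their synthetic example, a random $30\%$ of the entries is observed and the model occupies $9\%$ of the dimensions.
This raises the question of how large $c$ is for a random set that exceeds the model dimension by only a constant factor.

We answer it for fixed $n$ and $d\to\infty$.
Write $N=n^d$ and $k=\dim(V_s)$, call $R=k/N$ the rate, and observe each entry independently with probability $p$.
Our main result, Theorem~\ref{Main}, gives the limit of $c$ when $p<1$ is fixed and $R\to\rho\in(0,p)$.
The limit is always positive.
For a uniformly random space of dimension $k$ in place of $V_s$, it would be the lower edge
\begin{equation}\label{cW}
c_W:=\big(\sqrt{p(1-\rho)}-\sqrt{\rho(1-p)}\big)^2
\end{equation}
of the law of \citet{Wa}, see \citep{Co}.
For $V_s$, this value is correct for some parameters $(n,p,\rho)$ and too large for others, and we obtain the true value in both phases.
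Theorem~\ref{Vanish} adds the case $R\to0$, and Corollary~\ref{All} concludes that any oversampling factor $1+\delta$ suffices at every order $s\ge1$.

The standard guarantees fall short of this.
The matrix Chernoff inequality requires of the order of $k\ln k$ entries \citep{CDL}, which at a positive rate exceeds the size of the tensor.
Fourth-moment bounds \citep{Ol} lose a factor exponential in $s$.
The extension of the law of \citet{BY} due to \citet{CT} assumes uniform integrability, which is available for bounded $s$ but fails as soon as $s\to\infty$.
For random subsets of tight frames, \citet{Ku} obtains the limiting spectral distribution at coherence $N^{-1/2+o(1)}$ and asks about the lower edge.
Our frames have coherence of order $(\ln N)^{-1/2}$ at a positive rate.
Sampling of subspaces of $V_s$ for $n=2$ is considered by \citet{We}.

More is known about the qualitative property $c>0$.
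For $n=2$, it follows from the recovery of Reed--Muller codes from erasures, established up to capacity for small degrees by \citet{ASW} and \citet{SS} and at positive rates by \citet{KKM}.
For $n\ge3$, the binary analogues of $V_s$ are the dual Berman codes, for which \citet{NK} prove the recovery of almost all entries.
For $n=2$ and fixed $s$, \citet{Lu} shows that exactly $k$ random entries suffice, and asks about conditioning and about growing degrees.
These are statements about rank, and they do not give the size of $c$.
Our results address conditioning and growing degrees together, but only in the presence of oversampling.

Section~\ref{SecRes} relates $c$ to the worst-case error and states the results.
Section~\ref{SecRed} reduces lower bounds on $c$ to inequalities involving few entries at a time.
Positive rates are treated in Section~\ref{SecPos} and vanishing rates in Section~\ref{SecVan}.

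\section{The Minimal Worst-Case Error}\label{SecRes}

Throughout, $n\ge2$ is fixed, $s=s(d)\ge1$, and limits are taken as $d\to\infty$.
``With high probability'' means with probability tending to one.
We write $V=V_s$ and let $P$ be the orthogonal projector onto $V$.
For $T\subseteq\Omega$, the coordinate projector is $\one_T$, and $\|v\|_T:=\|\one_Tv\|$.
The canonical tensors are $e_x$, $x\in\Omega$.
The indicators $\xi_x$ of the events $x\in\cO$ are independent with mean $p$ unless stated otherwise, and we set $q=1-p$ and $\Xi=\one_\cO$.
Finally, $G$ is a standard gaussian variable and $\KL(u\|p)=u\ln\frac up+(1-u)\ln\frac{1-u}{1-p}$.

\subsection{Known facts}

\paragraph{Worst-case errors.}
The minimal global worst-case error is
$$
E(\cO):=\inf_{\Delta:\bR^\cO\to\bR^\Omega}\ \sup\big\{\|X-\Delta(X_{|\cO}+e)\|:\ \|X-PX\|\le\eps,\ \|e\|\le\eta\big\}.
$$
It equals $\sup\{\|X\|:\|X-PX\|\le\eps,\ \|X\|_\cO\le\eta\}$, see \citep{MM,FL}.
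If $\cO\ne\Omega$ and $c>0$, this gives
\begin{equation}\label{Err}
E(\cO)^2=\frac{\eps^2+\eta^2+2\eps\eta\sqrt{1-c}}{c}.
\end{equation}
Indeed, the smallest angle $\omega$ between $V$ and $\ker(\Xi)$ satisfies $\sin^2\omega=c$.
The angles $\alpha,\alpha'$ that a tensor makes with these spaces satisfy $\alpha+\alpha'\ge\omega$, and every splitting of $\omega$ occurs.
Hence $E(\cO)=\max_{\alpha+\alpha'=\omega}\min\{\eps/\sin\alpha,\eta/\sin\alpha'\}$, and \eqref{Err} follows from the identity $\sin^2\omega=\sin^2\alpha+\sin^2\alpha'+2\sin\alpha\sin\alpha'\cos\omega$.

\paragraph{The Hamming graph.}
Two points of $\Omega$ are neighbors if they differ in exactly one index.
Each $y$ has a set $\cN(y)$ of $D=(n-1)d$ neighbors, and two distinct points have at most $n$ common neighbors.
We set $\cB(y)=\{y\}\cup\cN(y)$ and $T^+=\bigcup_{y\in T}\cB(y)$.
Let $A_i$ be the $0/1$ matrix of the pairs at Hamming distance $i$.
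Its row sums are $D_i=\binom di(n-1)^i$.
The matrix $A_1$ acts on the ANOVA terms of order $i$ as multiplication by $D-ni$, so that
\begin{equation}\label{Spec}
P=\one_{[t_d,\infty)}(A),\qquad\text{where}\quad A:=\frac{A_1}{\sqrt D},\quad t_d:=\frac{D-ns}{\sqrt D}.
\end{equation}
The spectral measure of $A$ at any $e_x$ is a standardized binomial law, which converges to the law of $G$ together with all its moments.
In particular, $R\to\bP[G\ge t]$ if and only if $t_d\to t$.

The entries of any function $\varphi(A)$ depend only on the distance.
Consequently,
\begin{equation}\label{Entry}
|\varphi(A)_{x,y}|\le\|\varphi(A)e_x\|/\sqrt{D_i}\qquad\text{when $x$ and $y$ are at distance $i$}.
\end{equation}
The diagonal entries of $P$ equal $R$, so taking the trace of $P\Xi P$ shows that
\begin{equation}\label{Trace}
c(\cO)\le|\cO|/N\qquad\text{for every }\cO\subseteq\Omega.
\end{equation}
Thus $E(\cO)$ can remain bounded only if a positive fraction of the entries is observed.

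\paragraph{Two probabilistic tools.}
The first one is hypercontractivity \citep[Section~10.3]{OD}.
Consider independent variables taking each of their values with probability at least $\nu$.
If $g$ is a sum of functions of at most $j$ of them, then
\begin{equation}\label{Hyp}
\bE g^4\le(9/\nu)^j(\bE g^2)^2 .
\end{equation}
The second one is the theorem of \citet{FK}.
Consider an increasing event in $\{0,1\}^N$ that is invariant under a transitive group of permutations.
If its probability at parameter $p$ exceeds $\iota\in(0,1/2)$, then its probability at parameter $p+C\ln(1/\iota)/\ln N$ exceeds $1-\iota$, where $C$ is an absolute constant.

\subsection{Statement of the results}

Let $0<\rho<p<1$, define $t$ by $\bP[G\ge t]=\rho$, and set
$$
\Sigma:=\bE\left[\one_{\{G\ge t\}}\begin{pmatrix}1&G\\G&G^2\end{pmatrix}\right]
=\begin{pmatrix}\rho&\phi\\\phi&\rho+t\phi\end{pmatrix},
\qquad\phi:=\frac{e^{-t^2/2}}{\sqrt{2\pi}}.
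$$
Note that $0\prec\Sigma\prec\Id$ and that $\|\Sigma\|$ increases with $\rho$.
The mode size $n$ enters only through
$$
p_*:=\min\{u\in[0,p]:\ (n-1)\KL(u\|p)\le\ln n\},
$$
which is asymptotically the smallest fraction of observed neighbors among all points of $\Omega$.
For $b>0$ and $r\in[0,1]$, write $w_r=w_r(b):=rb/(b+1-r)$.
For $u\in[0,p]$, define
\begin{equation}\label{BS}
\beta(b):=w_p-(b+w_p)\rho,
\qquad
\sigma_u(b):=w_p-\eig_{\max}\big(\Sigma\,\diag(w_p,\,w_p-w_u)\big).
\end{equation}

\begin{thm}\label{Main}
Fix $n\ge2$ and $0<\rho<p<1$, and suppose that $R\to\rho$.
Then $c(\cO)$ converges in probability to
$$
c_\infty:=\max_{b>0}\ \min\{\beta(b),\sigma_{p_*}(b)\},
\qquad\text{and}\qquad
0<(1-\|\Sigma\|)\,c_W\le c_\infty\le c_W .
$$
For fixed $\eps$ and $\eta$, the limit of $E(\cO)^2$ is obtained by substituting $c_\infty$ for $c$ in \eqref{Err}.
\end{thm}

The condition $\rho<p$ cannot be relaxed.
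If $\rho>p$, then $|\cO|<k$ and $c=0$ with high probability.
If $\rho=p$, then $c\to0$ by the theorem and monotonicity in $p$.

The convergence is proved in Section~\ref{SecPos}, but the formula can be analyzed now.
The function $\beta$ is strictly concave, tends to $-\infty$, and attains its maximum $c_W$ at
$$
b_0:=\sqrt{pq(1-\rho)/\rho}-q>0 .
$$
Moreover, $\sigma_u(b)$ is the smallest eigenvalue of $w_p(\Id-\Sigma)+w_u\Sigma^{1/2}\diag(0,1)\Sigma^{1/2}$.
It therefore increases with $b$ and is at least $(1-\|\Sigma\|)w_p$.
Since $w_p(b_0)\ge c_W$, the stated bounds on $c_\infty$ follow, and there are two phases:
\begin{enumerate}
\item[(I)] if $\sigma_{p_*}(b_0)\ge c_W$, then $c_\infty=c_W$;
\item[(II)] otherwise, $c_\infty=\beta(b_1)=\sigma_{p_*}(b_1)<c_W$ for a unique $b_1>b_0$.
\end{enumerate}
When $nq^{n-1}\ge1$, one has $p_*=0$.
With $\mu:=\|\Sigma\|=\rho+\phi(t+\sqrt{t^2+4})/2$, the formula then becomes
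$$
c_\infty=
\begin{cases}
c_W&\text{if }\mu\le\rho+\sqrt{\rho(1-\rho)q/p},\\[1mm]
\dfrac{(1-\mu)(p\mu-\rho)}{\mu-\rho}&\text{otherwise}.
\end{cases}
$$
Both phases occur.
For $n=2$ and $p=1/2$, the first case holds when $\rho$ is close to $1/2$ and the second when $t=1$.
For $n=2$, $p=0.8$, and $\rho=1/2$, the general formula gives $c_\infty\approx0.0845$, whereas $c_W=0.1$.
Phase (II) is caused by points with atypically few observed neighbors, much as vertices of atypical degree create outlying eigenvalues in critical random graphs \citep{ADK}.

At vanishing rates, there is a single phase, and the answer has the Bai--Yin form.

\begin{thm}\label{Vanish}
Fix $n\ge2$, and suppose that $s\ge1$, $R\to0$, and $p=p(d)\in[R,1)$.
Then
$$
c(\cO)/p-\big(1-\sqrt{R/p}\big)^2\longrightarrow0\qquad\text{in probability}.
$$
\end{thm}

The two theorems combine into a statement with no restriction on how $s$ grows.

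\begin{cor}\label{All}
For every $\delta>0$, there is $\gamma>0$ depending only on $\delta$ with the following property.
Fix $n\ge2$, let $s=s(d)\ge1$, and let $\cO$ be a uniformly random set of size $m$, where $(1+\delta)k\le m<N$.
Then, with high probability,
$$
c(\cO)\ge\gamma\,\frac mN
\qquad\text{and}\qquad
E(\cO)\le\sqrt{2/\gamma}\ \min_{|\cO'|=m}E(\cO')\quad\text{for all }\eps,\eta>0.
$$
\end{cor}

\begin{proof}
Passing to subsequences, assume that $R\to\rho\le1/(1+\delta)$ and that $m/N$ converges.
Let $p$ be $(1+\delta/2)/(1+\delta)$ times $m/N$ if $\rho=0$, and the same multiple of $\lim m/N$ if $\rho>0$.
One can couple $\cO$ so that it contains a sample of parameter $p$ with high probability.
If $\rho=0$, Theorem~\ref{Vanish} yields $c/p\ge(1-(1+\delta/2)^{-1/2})^2-o(1)$.
If $\rho>0$, Theorem~\ref{Main} and $c_W\ge(p-\rho)^2/(4p)$ yield $c/p\ge(1-\|\Sigma\|)(1-\rho/p)^2/4-o(1)$.
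Here $\rho/p\le1/(1+\delta/2)$, and $\|\Sigma\|$ is at most its value at $\rho=1/(1+\delta)$.
This proves the first assertion.
The second one follows from \eqref{Err} and \eqref{Trace}.
\end{proof}

There is also a computational consequence.
\citet{FS} obtain a globally optimal completion by applying conjugate gradient to the operator $\Id-P+\Xi$.
Each iteration costs $O(N\ln N)$ operations, and their guaranteed number of iterations is $N$.
The spectrum of this operator lies in $[1-\sqrt{1-c},2]$, so its condition number is at most $4/c$.
Under the assumptions of Theorem~\ref{Main}, relative accuracy $\iota\le1/2$ is thus reached in $O(N\ln N\ln(1/\iota))$ operations in total, with high probability.

\section{Reduction to Low-Degree Test Tensors}\label{SecRed}

The minimizer in \eqref{c} depends on the sample in a complicated way.
We replace it by tensors that are polynomials of low degree in the variables $\xi_x$.
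Viewing a random matrix as an operator on a Fock-type space is an established idea; see \citep{BKN} for its use in matrix concentration.
We prove the elementary version needed here.

The functions $\chi_S:=\prod_{x\in S}(\xi_x-p)/\sqrt{pq}$, $S\subseteq\Omega$, are orthonormal.
Let $\cH_J$ be the space of random tensors $f=\sum_{|S|\le J}f_S\chi_S$ with coefficients $f_S\in V$, so that $\bE\|f\|^2=\sum_S\|f_S\|^2$.

\begin{lem}\label{Transfer}
Let $H$ be a symmetric operator on $V$ that is a polynomial of degree at most $r$ in $\xi$.
Suppose that $\la\,\bE\|f\|^2\le\bE\langle f,Hf\rangle\le(\la+\ell)\,\bE\|f\|^2$ for all $f\in\cH_{rj}$, where $\ell>0$.
Then, for $\iota>0$,
$$
\bP[\eig_{\min}(H)\le\la-\iota]\le4k\big(1+2\sqrt{\iota/\ell}\big)^{-2j}.
$$
\end{lem}

\begin{proof}
Let $\widehat H$ be the compression to $\cH_{rj}$ of multiplication by $H$.
Its spectrum lies in $[\la,\la+\ell]$.
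For deterministic $v\in V$, one has $\widehat H^iv=H^iv$ whenever $i\le j$.
Let $Q(z)=T_j(1+2(\la-z)/\ell)$, with $T_j$ the Chebyshev polynomial.
Then $\bE\|Q(H)v\|^2\le\|v\|^2$, and hence $\bE\tr Q(H)^2\le k$.
Since $Q(z)\ge\frac12(1+2\sqrt{\iota/\ell})^j$ for $z\le\la-\iota$, Markov's inequality concludes the proof.
\end{proof}

On $\cH_J$, the sampling operator has an exact description.

\begin{lem}\label{Square}
For $f\in\cH_J$, $x\in\Omega$, and $b>0$,
\begin{align}
\bE[\xi_xf(x)^2]
&=\sum_{S\not\ni x}\big(\sqrt p\,f_S(x)+\sqrt q\,f_{S\cup\{x\}}(x)\big)^2\label{Sq1}\\
&=\sum_{S\not\ni x}\Big[w_pf_S(x)^2-bf_{S\cup\{x\}}(x)^2+(b+q)\Big(f_{S\cup\{x\}}(x)+\frac{\sqrt{pq}}{b+q}f_S(x)\Big)^2\Big],\label{Sq2}
\end{align}
and the two sums agree term by term.
\end{lem}

\begin{proof}
When $\xi_x=1$, one has $\chi_{\{x\}}=\sqrt{q/p}$.
Orthonormality in the other variables gives \eqref{Sq1}.
Expanding the squares and using $w_p+pq/(b+q)=p$ gives \eqref{Sq2}.
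\end{proof}

Dropping the last square in \eqref{Sq2} and summing over $x$ yields
$$
\bE\langle f,\Xi f\rangle\ge\sum_S\big[w_p\|f_S\|^2-(b+w_p)\|f_S\|_S^2\big].
$$
If every set $S$ of size $O(d)$ carried at most a fraction $\rho+o(1)$ of the squared norm of any tensor in $V$, we would obtain $c\ge\beta(b)-o(1)$.
This fails for $S=\cB(y)$.
The next section shows that such balls are the only obstruction and accounts for them exactly.

\section{Optimal Completion at a Positive Rate}\label{SecPos}

We now work under the assumptions of Theorem~\ref{Main}, so that $t_d\to t$.
For operators, $o(1)$ refers to the operator norm.
We write $a_y:=Ae_y$ for the normalized indicator of $\cN(y)$, and $\pi_y:=|\cO\cap\cN(y)|/D$ for the fraction of observed neighbors of $y$.

\subsection{The ANOVA projector on small sets}

\begin{lem}\label{Block}
Let $Z\subseteq\Omega$ and $S\subseteq\Omega\setminus Z^+$ satisfy $|Z|=O(d^{0.1})$ and $|S|=O(d)$, and suppose that every point of $\Omega$ has $O(d^{0.9})$ neighbors in $S$.
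Set $T=Z^+\cup S$.
Then the matrix with columns $e_y,a_y$, $y\in Z$, is within $o(1)$ of an isometry $U:\bR^{2|Z|}\to\bR^T$, and
$$
\one_TP\one_T=U\Big(\bigoplus_{y\in Z}\Sigma\Big)U^*+\rho\,(\one_T-UU^*)+o(1).
$$
The errors are uniform in $Z$ and $S$ once the implicit constants are fixed.
\end{lem}

\begin{proof}
The columns are unit vectors with mutual inner products $O(d^{-1/2})$.
Their Gram matrix is therefore $\Id+o(1)$, which gives $U$.
Note also that $|T|=O(d^{1.1})$.

Write $P=\sum_iP_iA_i$ with scalars $P_i=\langle Pe_x,A_ie_x\rangle/D_i$.
The identity $A_1^2=D\,\Id+(n-2)A_1+2A_2$ and the convergence of the spectral measure of $A$ give
$$
P_0=\rho+o(1),\qquad P_1=\frac{\phi+o(1)}{\sqrt D},\qquad P_2=\frac{t\phi+o(1)}{D}.
$$
It suffices to show that the distances $i\ge3$ contribute $o(1)$ and that
\begin{equation}\label{TwoDist}
\frac{\one_TA_1\one_T}{\sqrt D}=\sum_{y\in Z}(e_ya_y^*+a_ye_y^*)+o(1),
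\qquad
\frac{\one_TA_2\one_T}{D}=\sum_{y\in Z}a_ya_y^*+o(1).
\end{equation}

\emph{Distances at least three.}
By \eqref{Entry}, one has $P_i=O(d^{-3/2})$ for $3\le i\le d-3$, and for all $i\ge3$ if $n\ge3$.
Entries of this size contribute $O(|T|d^{-3/2})=o(1)$ in total.
If $n=2$ and $i\ge1$, the expansion of $P$ in Walsh characters shows that $NP_i$ is the coefficient of $z^s$ in $(1-z)^{i-1}(1+z)^{d-i}$.
Hence $|P_i|=|P_{d+1-i}|$, and $P_{d-2}$, $P_{d-1}$, $P_d$ are $O(d^{-3/2})$, $O(d^{-1})$, $O(d^{-1/2})$, respectively.
The matrix $A_d$ is a permutation.
Two distinct columns of $A_{d-1}$ share at most two nonzero entries, so $\|A_{d-1}\one_T\|^2\le d+2|T|$.
These three distances therefore contribute $o(1)$ as well.

\emph{Distance one.}
The edges meeting $Z$ produce the first sum in \eqref{TwoDist}, up to an error $O(|Z|/\sqrt D)$.
The other edges form the graph induced on $T\setminus Z$, whose degrees are $O(d^{0.9})$.
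Now, any set of $m\ge1$ points of $\Omega$ contains a point with at most $(n-1)\log_2m$ neighbors in the set.
This follows by induction: choose an index that is not constant on the set and pass to its smallest nonempty level set, which has at most $m/2$ points, each with at most $n-1$ neighbors in the other level sets.
Removing such points one at a time, we write the adjacency matrix of $T\setminus Z$ as $B+B^*$, where the $0/1$ matrix $B$ has row sums $O(\ln d)$ and column sums $O(d^{0.9})$.
Thus $\|B\|^2=O(d^{0.9}\ln d)=o(D)$.

\emph{Distance two.}
The pairs lying in a common $\cN(y)$, $y\in Z$, produce the second sum in \eqref{TwoDist} up to $o(1)$.
Indeed, each point of $\cN(y)$ is at distance two from all but $n-1$ points of $\cN(y)$, and only $O(|Z|^2)$ pairs belong to more than one neighborhood.
A point outside $\cB(y)$ is within distance two of at most $2n$ points of $\cB(y)$.
So there are $O(|Z||T|)=O(d^{1.2})$ other pairs meeting $Z^+$, and their matrix has Frobenius norm $o(D)$.

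There remain the pairs inside $S$.
Let $x,x'$ differ in the $j$th index, and let $z$ be at distance two from both.
Then $z$ differs from $x$ or from $x'$ in that index.
It is thus a neighbor of one of the at most $2(n-1)$ points obtained from $x$ or $x'$ by changing that index.
Hence $O(d^{0.9})$ such points $z$ belong to $S$.
The row sums of $(\one_SA_2\one_S)^2$ are then $O(d^{1.9})$, so that $\|\one_SA_2\one_S\|=o(D)$.
\end{proof}

\subsection{The lower bound}

Fix $b>0$ and $\iota\in(0,1)$.
Fix $u\in(0,p_*)$ if $p_*>0$, and take $u=0$ otherwise.
Set $\la=\min\{\beta(b),\sigma_u(b)\}$.
We shall prove that $c\ge\la-7\iota$ with high probability.
Letting $\iota\to0$ and $u\to p_*$ and optimizing over $b$ then gives the lower bound in Theorem~\ref{Main}.

\paragraph{A penalized operator.}
By the Chernoff bound and the definition of $p_*$,
\begin{equation}\label{Good}
\min_{y\in\Omega}\pi_y\ge u\qquad\text{with high probability}.
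\end{equation}
Polynomials of degree $O(d)$ can nevertheless concentrate on samples violating \eqref{Good}, so we add a penalty for such samples.
Choose $L>|t|+1$ with $2\,\bE[G^2\one_{\{G>L\}}]<\iota^2$, and set $F=A\,\one_{[t_d,L]}(A)$.
For large $d$, one has $\|F\|\le L$ and
\begin{equation}\label{Trunc}
\|(F-PA)\one_Z\|\le\iota\qquad\text{whenever }|Z|=O(d^{0.1}).
\end{equation}
To see this, note that $(F-PA)^2=A^2\one_{(L,\infty)}(A)$ has diagonal entries $\bE[G^2\one_{\{G>L\}}]+o(1)$.
Its other entries are $O(d^{-1/2})$ by \eqref{Entry}, except for one entry per row when $n=2$, which is at most the diagonal entry in absolute value.
Bounding row sums gives \eqref{Trunc}.

By the Weierstrass theorem, there is a polynomial $h$ with
$$
0\le h(z)-\max\{w_u-w_z,0\}\le\iota/L^2\qquad\text{for all }z\in[0,1].
$$
In particular, $0\le h\le2$ on $[0,1]$.
Consider the operator on $V$ given by
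$$
H:=P\,\Xi\,P+F\,\diag\big(h(\pi_y),\,y\in\Omega\big)\,F .
$$
It satisfies $0\preceq H\preceq(1+2L^2)\Id$, and its degree in $\xi$ is at most $r:=\max\{1,\deg h\}$.
On the event \eqref{Good}, one has $c\ge\eig_{\min}(H)-\iota$.
We claim that, for every fixed $K$ and all large $d$,
\begin{equation}\label{Claim}
\bE\langle f,Hf\rangle\ge(\la-5\iota)\,\bE\|f\|^2\qquad\text{for all }f\in\cH_{Kd}.
\end{equation}
Since $k\le n^d$, Lemma~\ref{Transfer} with $j$ a large multiple of $d$ then gives $\eig_{\min}(H)\ge\la-6\iota$ with high probability, as required.
It remains to prove \eqref{Claim}.

\paragraph{Separating the crowded neighborhoods.}
We localize in the index $S$, using a random threshold to control the cross terms.
For $|S|\le Kd$ and $\tau\in[d^{0.9},2d^{0.9}]$, let
$$
Z_\tau(S):=\{y\in\Omega:\ |S\cap\cN(y)|\ge\tau\}.
$$
Any $m$ points of this set force $|S|\ge md^{0.9}-nm^2$, which is impossible for $m=\lceil2Kd^{0.1}\rceil$ and large $d$.
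So $|Z_\tau(S)|=O(d^{0.1})$.
Choose $\tau$ uniformly in its interval.
If $S$ and $S'$ differ by at most $r$ points, their neighbor counts differ by at most $r$, and only $O(d^{0.1})$ of these counts reach $d^{0.9}$.
Therefore,
\begin{equation}\label{Cut}
\bP_\tau[Z_\tau(S)\ne Z_\tau(S')]=O(d^{-0.8}).
\end{equation}
Split $f$ into the orthogonal pieces $f^{\tau,Z}:=\sum_{S:\,Z_\tau(S)=Z}f_S\chi_S$.
Then
\begin{equation}\label{Loc}
\bE\langle f,Hf\rangle=\bE_\tau\sum_Z\bE\langle f^{\tau,Z},Hf^{\tau,Z}\rangle+o(1)\,\bE\|f\|^2 .
\end{equation}
To justify this, consider a monomial $\xi_Y=\prod_{x\in Y}\xi_x$ with $|Y|\le r$ and a scalar polynomial $g=\sum_{|S|\le Kd}g_S\chi_S$.
One has
$$
\bE[\xi_Yg^2]-\bE_\tau\sum_Z\bE[\xi_Y(g^{\tau,Z})^2]
=\sum_{S,S'}g_Sg_{S'}\,\bE[\xi_Y\chi_S\chi_{S'}]\,\bP_\tau[Z_\tau(S)\ne Z_\tau(S')].
$$
The expectation on the right is at most one in absolute value, and it vanishes unless $S$ and $S'$ agree outside $Y$.
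By \eqref{Cut}, the sum is $O(2^rd^{-0.8})\,\bE g^2$.
Now $\langle f,Hf\rangle=\sum_x\xi_xf(x)^2+\sum_yh(\pi_y)(Ff)(y)^2$.
Each $h(\pi_y)$ is a combination of monomials $\xi_Y$ whose coefficients have bounded absolute sum, because each power of $\pi_y$ is an average of monomials.
Summing over $x$ and $y$ gives \eqref{Loc}.

\paragraph{The estimate on one piece.}
Fix $\tau$ and $Z$, and condition on the variables $\xi_x$, $x\in Z^+$.
This determines $\pi_y$ for all $y\in Z$.
In the remaining variables, $f^{\tau,Z}$ has coefficients in $V$ indexed by sets $S\subseteq\Omega\setminus Z^+$ with $|S|\le Kd$.
Every point has fewer than $\tau$ neighbors in such a set: this holds outside $Z$ by definition, and the points of $Z$ have none.
So Lemma~\ref{Block} applies to $T=Z^+\cup S$.

Discard the nonnegative penalties indexed by $y\notin Z$, and use \eqref{Sq2} without its last square for $x\notin Z^+$.
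In view of \eqref{Loc}, the claim \eqref{Claim} reduces to showing that, for every unit $v\in V$,
\begin{equation}\label{Det}
\sum_{x\in Z^+}\xi_xv(x)^2+w_p\|v\|_{\Omega\setminus T}^2-b\|v\|_S^2+\sum_{y\in Z}h(\pi_y)\langle Fe_y,v\rangle^2
\ge\la-4\iota-o(1),
\end{equation}
uniformly in $Z$, $S$, $v$, and the conditioned variables.

If a set $Y$ has observed fraction $\pi$, the average of $1/(b+\xi_x)$ over $Y$ is $1/(b+w_\pi)$.
The Cauchy--Schwarz inequality then gives
\begin{equation}\label{CS}
\sum_{x\in Y}(b+\xi_x)v(x)^2\ge\frac{b+w_\pi}{|Y|}\Big(\sum_{x\in Y}v(x)\Big)^2 .
\end{equation}
Apply this to the disjoint sets $Y_y=\cN(y)\setminus(Z\setminus\{y\})^+$, $y\in Z$.
Each one omits $O(|Z|)$ points of $\cN(y)$.
Its observed fraction is therefore $\pi_y+o(1)$, and the squared distances between the normalized indicators of the $Y_y$ and the $a_y$ sum to $O(|Z|^2/d)=o(1)$.
We obtain
$$
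\sum_{x\in Z^+}\xi_xv(x)^2\ge-b\|v\|_{Z^+\setminus Z}^2+\sum_{y\in Z}(b+w_{\pi_y})\langle a_y,v\rangle^2-o(1).
$$
Next, $\langle a_y,v\rangle=\langle PAe_y,v\rangle$ and $\sum_{y\in Z}\langle a_y,v\rangle^2\le1+o(1)$.
By \eqref{Trunc} and $0\le h\le2$, replacing $Fe_y$ by $a_y$ in \eqref{Det} costs at most $4\iota+o(1)$.
Since $w_{\pi_y}+h(\pi_y)\ge w_u$, the left-hand side of \eqref{Det} is at least $w_p-\langle v,Mv\rangle-4\iota-o(1)$, where
$$
M:=U\Big(\bigoplus_{y\in Z}\diag(w_p,\,w_p-w_u)\Big)U^*+(b+w_p)(\one_T-UU^*)\succeq0 .
$$
By Lemma~\ref{Block}, the operators $M$ and $\one_TP\one_T$ have the same block structure up to $o(1)$.
Hence
$$
\langle v,Mv\rangle\le\|M^{1/2}PM^{1/2}\|
\le\max\big\{\eig_{\max}(\Sigma\diag(w_p,w_p-w_u)),\ (b+w_p)\rho\big\}+o(1).
$$
By \eqref{BS}, this maximum equals $w_p-\la$.
This proves \eqref{Det} and completes the lower bound.

\subsection{The upper bound}

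We construct test tensors for which the preceding inequalities are nearly equalities.

\begin{lem}\label{Test}
One has $\liminf\bP[c<\la]>0$ in each of the following cases:
\begin{enumerate}
\item[(i)] $\la>c_W$;
\item[(ii)] $\la>\max\{\beta(b),\sigma_u(b)\}$ for some $b>b_0$ and some $u\in(0,p)$ with $(n-1)\KL(u\|p)<\ln n$.
\end{enumerate}
\end{lem}

\begin{proof}
In case (i), set $b=b_0$ and $\cB=\emptyset$.
In case (ii), call a point $y$ deficient if $\xi_y=0$ and $D\pi_y=\lceil uD\rceil$.
Fix $y$, set $\cB=\cB(y)$, and condition on any values of $\xi$ on $\cB$ that make $y$ deficient.
Probabilities and expectations are conditional until the last step of the proof.

\emph{Extending a deterministic tensor.}
Fix $j\ge1$, and let $v\in V$ have bounded norm.
Set $f_\emptyset=v$.
For $S\subseteq\Omega\setminus\cB$ with $1\le|S|\le j$, recursively let $f_S$ be the element of $V$ of least norm satisfying
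$$
f_S(x)=-\frac{\sqrt{pq}}{b+q}\,f_{S\setminus\{x\}}(x)\qquad\text{for all }x\in S.
$$
Lemma~\ref{Block} gives $\one_SP\one_S=\rho\one_S+o(1)$ and $\one_\cB P\one_S=o(1)$.
So $f_S$ exists and belongs to the range of $P\one_S$, and, uniformly in $S$,
$$
\|f_S\|_S^2=(\rho+o(1))\|f_S\|^2,\qquad\|f_S\|_\cB^2=o(1)\|f_S\|^2 .
$$
Let $m_i=\sum_{|S|=i}\|f_S\|^2$ and $\kappa=(b_0+q)^2/(b+q)^2$.
Squaring and summing the defining relations yields
$$
m_1=\Big(\frac{\kappa}{1-\rho}+o(1)\Big)\|v\|_{\Omega\setminus\cB}^2,
\qquad
m_{i+1}=(\kappa+o(1))\,m_i\quad(1\le i<j).
$$
For $f=\sum_Sf_S\chi_S$ and $x\notin\cB$, the last square in \eqref{Sq2} vanishes unless $|S|=j$, and these remaining terms add up to at most $m_j$.
Thus
\begin{equation}\label{Ray}
\bE\langle f,\Xi f\rangle\le Q(v)+\beta(b)\sum_{i=1}^jm_i+m_j+o(1),
\qquad
\bE\|f\|^2=\|v\|^2+\sum_{i=1}^jm_i,
\end{equation}
where $Q(v):=\sum_{x\in\cB}\xi_xv(x)^2+w_p\|v\|_{\Omega\setminus\cB}^2$.

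\emph{Choosing the tensor.}
In case (i), take any unit $v\in V$.
Here $\kappa=1$, so each $m_i$ tends to $1/(1-\rho)$.
The quotient $\bE\langle f,\Xi f\rangle/\bE\|f\|^2$ is then at most $c_W+O(1/j)+o(1)$.

In case (ii), let $U$ have columns $e_y,a_y$.
Choose $z\in\bR^2$ with $z^*\Sigma z=1$ so that $\zeta=\Sigma z$ maximizes $w_p\zeta_1^2+(w_p-w_u)\zeta_2^2$.
The maximum is $w_p-\sigma_u(b)$.
Define $g$, supported on $\cN(y)$, by
$$
g(x)=\frac{\zeta_2}{\sqrt D}\Big(\frac{b+w_{\pi_y}}{b+\xi_x}-1\Big).
$$
It has bounded norm and is orthogonal to $e_y$ and $a_y$.
For $v=P(Uz+g/\rho)$, Lemma~\ref{Block} gives
$$
\one_\cB v=U\zeta+g+o(1),\qquad\|v\|^2=1+\|g\|^2/\rho+o(1).
$$
On $\cN(y)$, the tensor $U\zeta+g$ is proportional to $1/(b+\xi_x)$, so it achieves equality in \eqref{CS}.
Using $\xi_y=0$, we find
\begin{align*}
Q(v)&=(b+w_u)\zeta_2^2-(b+w_p)(\zeta_2^2+\|g\|^2)-w_p\zeta_1^2+w_p\|v\|^2+o(1)\\
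&=\sigma_u(b)+\beta(b)\|g\|^2/\rho+o(1).
\end{align*}
Now $\kappa<1$, and \eqref{Ray} bounds the quotient by $\max\{\beta(b),\sigma_u(b)\}+O(\kappa^j)+o(1)$.

\emph{Passing to probabilities.}
In both cases, there are fixed $j$ and $\iota>0$ such that $\bE\langle f,\Xi f\rangle\le(\la-\iota)\bE\|f\|^2$ for large $d$.
Since $\langle f,\Xi f\rangle\ge\la\|f\|^2\one_{\{c\ge\la\}}$, it follows that
$$
\iota\,\bE\|f\|^2\le\la\,\bE\big[\|f\|^2\one_{\{c<\la\}}\big]\le\la\,(\bE\|f\|^4)^{1/2}\,\bP[c<\la]^{1/2}.
$$
Applying \eqref{Hyp} to each entry of $f$ and using Minkowski's inequality, we have $\bE\|f\|^4\le(9/\min\{p,q\})^j(\bE\|f\|^2)^2$.
So $\bP[c<\la]\ge\gamma_0$ for a constant $\gamma_0>0$.
This settles case (i).

To remove the conditioning in case (ii), take a maximal set of points at mutual distances at least three.
It has at least $N/(D+1)^2$ elements, and their balls $\cB(y)$ are disjoint.
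The number $W$ of deficient points in it is binomial, with
$$
\bE W\ge\exp\big(d\ln n-D\,\KL(u\|p)-o(d)\big)\longrightarrow\infty .
$$
Hence $\bE|W/\bE W-1|\to0$, and $\bP[c<\la]\ge\bE[W\one_{\{c<\la\}}]/\bE W-o(1)\ge\gamma_0-o(1)$.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{Main}]
Let $\la>c_\infty$.
In phase (I), case (i) of Lemma~\ref{Test} applies.
In phase (II), case (ii) applies with $b=b_1$ and $u$ slightly larger than $p_*$.
These conditions are strict inequalities between continuous functions of $p$, so they also hold at some fixed $\tilde p\in(p,1)$.
The event $\{c\ge\la\}$ is increasing and is invariant under the automorphisms of the Hamming graph, which act transitively on $\Omega$.
If its probability at parameter $p$ stayed away from zero along a subsequence, the Friedgut--Kalai theorem would make its probability at parameter $\tilde p$ tend to one along that subsequence.
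This contradicts Lemma~\ref{Test}.
Hence $c<\la$ with high probability.
\end{proof}

\section{Optimal Completion at a Vanishing Rate}\label{SecVan}

We finally work under the assumptions of Theorem~\ref{Vanish}, so that $k\to\infty$ and $t_d\to\infty$.

\subsection{An uncertainty principle}

Since $v(x)^2\le R\|v\|^2$ for $v\in V$, no tensor in $V$ concentrates on $o(1/R)$ entries.
We need to improve this by a power of $\ln k$.
For $n=2$, sharper estimates in particular ranges are found in \citep{PS} and \citep{BLL}.

\begin{lem}\label{UP}
One has $\|P\one_T\|=o(1)$, uniformly over the sets $T$ with $|T|\le(\ln k)^{16}/R$.
\end{lem}

\begin{proof}
Suppose first that $s\le d/(9n)^2$.
Then $k\ge(d/s)^s\ge(9n)^{2s}$.
For a unit $v\in V$, \eqref{Hyp} gives
$$
\|v\|_T^4\le|T|\sum_xv(x)^4\le(9n)^s|T|/N\le(\ln k)^{16}/\sqrt k=o(1).
$$

Otherwise, $z:=1-ns/D=t_d/\sqrt D$ lies in $(0,1-(9n)^{-2}]$.
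Set $I=d\,\KL(s/d\,\|\,1-1/n)$.
The inequalities $2(a-a')^2\le\KL(a\|a')\le(a-a')^2/(a'(1-a'))$ give $t_d^2/n\le I\le t_d^2$.
The standard binomial estimate $R\ge e^{-I}/(d+1)$ gives $|T|\le d^{18}e^I$ for large $d$.

\emph{The case $t_d\ge(\ln d)^{3/4}$.}
The matrix $B=\sum_iz^iA_i$ is a tensor power, with eigenvalue $(1+(n-1)z)^{d-i}(1-z)^i$ on the ANOVA terms of order $i$.
This eigenvalue decreases with $i$ and equals $e^I$ at $i=s$, so $P\preceq e^{-I}B$.
Choose $r>2$, depending only on $n$, with $z^{r-2}\le1/(2n)$.
Then $Dz^r\le I/2$.
By H\"older's inequality, the row sums of $\one_TB\one_T$ are at most
$$
|T|^{1-1/r}\big(1+(n-1)z^r\big)^{d/r}\le d^{18}e^{I-I/(2r)}.
$$
Thus $\|P\one_T\|^2\le d^{18}e^{-I/(2r)}=o(1)$.

\emph{The case $t_d<(\ln d)^{3/4}$.}
Let $f\ge0$ be a unit tensor supported on $T^+$, and let $Y$ be a random point with law $f^2$.
Let $\nu_j$ be the conditional law of its $j$th index given the other indices.
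Writing $\mathrm{Ent}$ for Shannon entropy, the chain rule gives $\sum_j\bE\,\mathrm{Ent}(\nu_j)\le\mathrm{Ent}(Y)\le\ln|T^+|$.
For large $d$ and all $a\in[0,1/2]$,
$$
\sqrt a\le\frac1{\sqrt d}+\frac{\sqrt d}{\ln d}\,a\ln(1/a),
$$
because $\sqrt a\ln(1/a)\ge(\ln d)/\sqrt d$ on $[1/d,1/2]$.
Applying this to the smaller of the two probabilities in each term below, we get
$$
\langle f,A_1f\rangle=\sum_{j=1}^d\bE\sum_{i\ne i'}\sqrt{\nu_j(i)\nu_j(i')}
\le n^2\sqrt d\,\Big(1+\frac{\ln|T^+|}{\ln d}\Big).
$$
The entries of $A$ are nonnegative, so $\|A\one_T\|\le\|\one_{T^+}A\one_{T^+}\|=O(1+t_d^2/\ln d)=o(t_d)$.
By \eqref{Spec}, we conclude that $\|P\one_T\|\le\|A\one_T\|/t_d=o(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{Vanish}}

Passing to subsequences, we assume that $R/p\to\theta\in[0,1]$.

\paragraph{The lower bound.}
Fix $b>0$ and let $J=\lceil(\ln k)^3\rceil$.
Call $x$ and $y$ close if $|P_{x,y}|>R/J^2$; in particular, each point is close to itself.
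Since $\sum_yP_{x,y}^2=R$, each point is close to at most $J^4/R$ points.
For $|S|\le J$, let $C(S)$ be the set of points close to some point of $S$, and let $S^\circ$ be the set of points of $S$ that are close to no other point of $S$.
Lemma~\ref{UP} applies to $C(S)$, while row sums give $\|\one_{S^\circ}P\one_{S^\circ}\|\le(1+1/J)R$.

Let $f\in\cH_J$.
Discard from \eqref{Sq1} the terms with $x\in C(S)$, and bound the others using \eqref{Sq2}.
As $w_p\ge pb/(1+b)$, this yields
$$
\bE\langle f,\Xi f\rangle
\ge\sum_S\big[w_p\|f_S\|_{\Omega\setminus C(S)}^2-b\|f_S\|_{S^\circ}^2\big]
\ge p\Big(\frac b{1+b}-b\theta-o(1)\Big)\bE\|f\|^2 .
$$
Identity \eqref{Sq1} also gives $\bE\langle f,\Xi f\rangle\le2(p+JR)\,\bE\|f\|^2\le4Jp\,\bE\|f\|^2$.
Apply Lemma~\ref{Transfer} to $P\Xi P$ with $r=1$, $j=J$, $\ell=5Jp$, and deviation $\iota p$ for a fixed $\iota>0$.
The failure probability tends to zero because $\sqrt J/\ln k\to\infty$.
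Since $\sup_{b>0}\,[b/(1+b)-b\theta]=(1-\sqrt\theta)^2$, the lower bound follows.

\paragraph{The upper bound.}
If $\theta=0$, it follows from \eqref{Trace} and $pN\ge k\to\infty$.
If $\theta>0$, then $p\to0$, and we use the classical resolvent derivation of the Marchenko--Pastur law.
Let $v_x=Pe_x/\sqrt R$, and consider $H=P\Xi P/R=\sum_x\xi_xv_xv_x^*$ on $V$.
Fix $z>0$, and set $B=(H+z\,\Id)^{-1}$ and $g_x=\langle v_x,Bv_x\rangle$.
Then $\tr(B)/k$ is the average of the $g_x$, which all have the same mean $\bar g$.

For a unit $v\in V$, at most $(\ln k)/R$ entries satisfy $v(y)^2>R/\ln k$.
Lemma~\ref{UP} and $v(y)^2\le R$ therefore give $\sum_yv(y)^4=o(R)$, uniformly in $v$.
By the Sherman--Morrison formula, switching $\xi_y$ from $0$ to $1$ changes $g_x$ by at most the value of $\langle v_y,Bv_x\rangle^2$ at $\xi_y=0$.
The Efron--Stein inequality then yields
$$
\mathrm{Var}(g_x)\le p\,\bE\sum_y\langle v_y,Bv_x\rangle^4=\frac p{R^2}\,\bE\sum_y(Bv_x)(y)^4=o(1).
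$$
Let $g_x^0$ be the value of $g_x$ when $\xi_x$ is set to zero.
It is independent of $\xi_x$ and equals $g_x$ with probability $1-o(1)$.
Taking expectations in $k-z\tr(B)=\sum_x\xi_xg_x^0/(1+g_x^0)$ gives
$$
1-z\bar g=\frac1\theta\,\frac{\bar g}{1+\bar g}+o(1).
$$
The unique positive solution of the limiting equation is the Stieltjes transform at $-z$ of the Marchenko--Pastur law with support $[(\theta^{-1/2}-1)^2,(\theta^{-1/2}+1)^2]$.
So $\tr(B)/k$ converges to this value in probability for every $z>0$, and the empirical spectral distribution of $H$ converges in probability to that law.
In particular,
$$
c/p=(R/p)\,\eig_{\min}(H)\le(1-\sqrt\theta)^2+o(1)
$$
with high probability, which completes the proof.\qed

\end{document}
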